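# Recalibration with Properties: When It Terminates and How Much It Has to Remember

Claude

*Autonomous unpublished manuscript*

**Abstract.** A property of the outcome distribution admits calibrated forecasts on all groups as soon as its level sets are convex. The usual way to compute such forecasts is recalibration: find a group on which a forecast value does not realize, and replace that value there. We show that this procedure can cycle forever, and we characterize when it converges. A finite recalibration rule terminates on all data if and only if it descends a lexicographic loss. The total miscalibration that a rule can be made to repair *equals* the smallest range of a real-valued loss that pays for each repair. We then determine the price of restoring convergence by recalibrating a finer internal forecast. For a property with $m$ values and convex level sets, $2^{m-1}$ internal values suffice for termination, and $m!$ suffice for bounded total repair, or equivalently for a swap regret certificate. Both numbers are attained exactly by the Condorcet winner. In particular, no loss that reveals the Condorcet winner has fewer reports than Kemeny's. For properties defined on the whole simplex, the two prices can be superpolynomial and exponential, respectively.

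## 1 Introduction

Derr, Finocchiaro and Williamson (2025) describe one purpose of calibration as *self-realization*. A forecast of a property $\Gamma$ self-realizes if, among the instances that receive the forecast $\gamma$, the outcome distribution has property value $\gamma$. They show that for elicitable properties this is a swap regret condition. They also show that it passes from a fine, optimization-level property to any coarser, decision-level property with convex level sets. In an appendix they point out that their definition covers discrete properties that have convex level sets but are elicited by no loss.

For such properties, calibrated forecasts exist. But the standard way to compute them, going back to Hébert-Johnson et al. (2018), corrects one miscalibrated group at a time, and its analysis uses a loss as a potential. This raises our question. **Can a self-realizing forecast be reached by correcting it wherever it fails to realize, and if not, how much finer must the optimization-level property be?**

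Our contributions are as follows.

1. Recalibration can cycle on four individuals, even when only one correction is available at each step (Section 2).
2. Potential arguments are the only reason that recalibration converges. Termination is equivalent to descent of a lexicographic loss (Proposition 1). The worst-case total repair, which we call the *budget*, equals the range of the best real-valued loss (Proposition 2).
3. Every $m$-valued property with convex level sets can be recalibrated with $2^{m-1}$ internal values, and with finite budget using $m!$ values (Proposition 4). Neither number can be lowered (Proposition 9).
4. For properties determined by threshold tests, the number of values needed for termination is exactly the size of the smallest decision tree (Proposition 6). Passing from termination with $m$ values to a finite budget costs $2^{m-1}$ values in the worst case (Propositions 5 and 10).

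The closest earlier result is due to Noarov and Roth (2023). For continuous real-valued properties, under mild conditions, they show that convex level sets, elicitability and the possibility of multicalibration coincide. They also treat conditionally elicitable pairs. Later work gives sample complexities for scalar and multilevel properties (Collina et al., 2026; Lu et al., 2026), iteration lower bounds for particular updates (Casacuberta et al., 2026), and approximate calibration of certain discrete properties through continuous ones (Finocchiaro et al., 2026). Jia (2026) proves a gap in *dimension* between identification and elicitation for central moments. To our knowledge, the necessary conditions for convergence and the bounds on the *number of values* given here are new.

The losses we obtain have known relatives. Lexicographic losses are the multi-objective scores of Fissler and Hoga (2024), and they are related to composite scoring rules (Young, 1975) and recursively regular subdivisions (Jaume and Rote, 2016). Deriving a potential from the absence of cycles is an old idea (Rochet, 1987; Monderer and Shapley, 1996). Here one potential has to serve all populations, and we obtain it by turning every dual certificate into a population on which recalibration actually runs.

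## 2 A Motivating Example

A school forecasts whether a student graduates (outcome $0$) or leaves for one of three reasons (outcomes $1,2,3$). Flag $i$ is raised if outcome $i$ has probability above 20%. Measure $i$ is prescribed if flag $i$ is raised and flag $i+1$ is not, with indices taken cyclically. The remaining cases are "no flag" and "all flags". These five level sets are convex and partition the simplex. The underlying partition of $\{0,1\}^3$ is familiar from query complexity (Savický, 2002).

Consider four equally likely students.

| Student | $P(1)$ | $P(2)$ | $P(3)$ |
|---|---|---|---|
| $w_1$ | 24% | 16% | 8% |
| $w_2$ | 8% | 24% | 16% |
| $w_3$ | 16% | 8% | 24% |
| $v$ | 28% | 28% | 28% |

We ask for calibration on the whole population and on the three groups $\{w_i\}$. Start with the forecasts $f(w_i)=i$ and $f(v)=1$.

The only miscalibrated cell is $\{v,w_1\}$. Its pooled percentages are $(26,22,18)$, so both students are moved to measure 2. The new cell $\{v,w_1,w_2\}$ has percentages $(20,22\tfrac23,17\tfrac13)$ and is calibrated. The only miscalibrated cell is now $\{w_1\}$, which is moved back to measure 1.

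We have reached the starting configuration with all indices shifted by one. Recalibration therefore cycles with period six. No choice was made at any step, and every violation is at least two percentage points. By Proposition 6 below, the cheapest cure is to use six internal values for the five forecasts.

## 3 Formal Setup

**Properties and losses.** The outcome set $\mathcal Y$ is finite, and $\Delta$ is the simplex of distributions on it. Topological notions are relative to $\Delta$. A *property* is a surjective map $\Phi\colon\mathcal P\to\mathcal R$ with $\mathcal P\subseteq\Delta$. For $\ell\colon\mathcal Y\times S\to\mathbb R^k$ we write $\ell(P,s)=\mathbb E_{Y\sim P}[\ell(Y,s)]$. Every affine function of $P$ has this form. The lexicographic order $\prec$ on $\mathbb R^k$ is total and is compatible with addition and positive scaling.

**Definition 1 (Lexicographic Elicitability).** A map $\Gamma\colon\Delta\to S$ is *lexicographically elicitable* if, for some $k$ and some $\ell\colon\mathcal Y\times S\to\mathbb R^k$, the value $\Gamma(P)$ is the unique $\prec$-minimizer of $\ell(P,\cdot)$ for every $P$.

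**Recalibration.** A data distribution $D$ lives on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is finite and every input has positive probability. We call the internal values of a forecast *scores*.

**Definition 2 (Rule, Patch, Run).** A *rule* on a set of scores $S$ is a map $u\colon S\times\Delta\to S$. A pair $(s,P)$ with $u(s,P)\ne s$ is a *move*. Given a predictor $f\colon\mathcal X\to S$, take a nonempty cell $B\subseteq f^{-1}(s)$ and let $P=D_{Y\mid X\in B}$. If $(s,P)$ is a move, then changing $f$ to $u(s,P)$ on $B$ is a *patch*. A *run* is a sequence of patches, on any data distribution and from any initial predictor.

The cell $B$ is the intersection of a group with a level set of $f$, as returned by an auditor. The *plain rule* of a property $\Gamma$ on $\Delta$ is $u(s,P)=\Gamma(P)$. This is the rule used in Section 2.

**Definition 3 (Termination and Budget).** A rule *terminates* if it has no infinite run. Given a cost $e\colon\Delta\times S\to[0,\infty)$, its *budget* is
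$$\sup_{\text{finite runs}}\ \sum_t D(X\in B_t)\,e(P_t,s_t).$$

A rule with budget $b$ makes at most $b/\varepsilon$ patches of weighted cost at least $\varepsilon$. This is the usual form of a convergence guarantee for multicalibration.

**Targets.** As is customary for discrete properties, either answer counts as correct at a tie.

**Definition 4 (Target and Soundness).** A *target* is a finite family $A=(A_\gamma)_{\gamma\in\mathcal R}$ of closed sets covering $\Delta$. The value $\gamma$ is *acceptable* at $P$ if $P\in A_\gamma$. The target of a finite-valued property $\Phi$ is
$$A_\gamma=\operatorname{cl}\big(\Phi^{-1}(\gamma)\cup(\Delta\setminus\mathcal P)\big).$$
A rule with a link $\phi\colon S\to\mathcal R$ is *sound* if $u(s,P)=s$ implies $P\in A_{\phi(s)}$.

Suppose a sound rule has no patch left on a group $G$. If the sets $A_\gamma$ are convex, then pooling the scores with link $\gamma$ gives $D_{Y\mid X\in G,\ \phi(f(X))=\gamma}\in A_\gamma$. So $\phi\circ f$ self-realizes on $G$. This is the inheritance argument of Derr et al. (2025).

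**Definition 5 (Memory).** Let $\mathsf T(A)$ be the least number of scores of a finite sound rule that terminates. Let $\mathsf L(A)$ be the least number of scores of a finite sound rule with finite budget for the cost $e(P,s)=\operatorname{dist}(P,A_{\phi(s)})$, measured in total variation. For the target of a property we write $\mathsf T(\Phi)$ and $\mathsf L(\Phi)$. The minimum of an empty set is $\infty$.

## 4 Convergence of Recalibration Requires a Loss

### 4.1 Termination is Equivalent to Lexicographic Descent

**Proposition 1 (Termination).** *A rule $u$ on a finite set $S$ terminates if and only if there is a loss $\ell\colon\mathcal Y\times S\to\mathbb R^k$, for some $k$, with*
$$\ell(P,u(s,P))\prec\ell(P,s)\quad\text{for every move }(s,P).$$
*In particular, the plain rule of a finite-valued property on $\Delta$ terminates if and only if the property is lexicographically elicitable.*

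*Proof.* Given such a loss, every patch strictly decreases $\mathbb E_D[\ell(Y,f(X))]$ in the order $\prec$. There are finitely many predictors, so every run is finite.

Conversely, suppose $u$ terminates. To each move $(s,P)$ associate the vector $v\in\mathbb R^{\mathcal Y\times S}$ given by
$$v(y,s')=P(y)\big(\mathbf 1[s'=s]-\mathbf 1[s'=u(s,P)]\big).$$
For a real-valued loss $\ell$ we have $\langle\ell,v\rangle=\ell(P,s)-\ell(P,u(s,P))$. Let $V$ be the set of these vectors. If $0$ were a convex combination of elements of $V$, Lemma A would give an infinite run. Hence $0\notin\operatorname{conv}V$.

If $V$ is nonempty, separation within $\operatorname{span}V$ gives a nonzero $\ell_1\in\operatorname{span}V$ with $\langle\ell_1,v\rangle\ge0$ on $V$. The elements of $V$ that give equality span a space of smaller dimension. Repeat the argument on them until none remain. The resulting loss $(\ell_1,\dots,\ell_k)$ is lexicographically positive on every $v\in V$. ∎

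### 4.2 The Budget Equals the Range of the Best Loss

Termination gives no rate. Rates correspond to real-valued losses, and the correspondence is exact. Here $S$ may be infinite, and no regularity of $u$ or $e$ is needed.

**Proposition 2 (Budget).** *The budget of a rule $u$ for a cost $e$ is the least $b$ for which there is a loss $\ell\colon\mathcal Y\times S\to[0,b]$ with*
$$\ell(P,s)-\ell(P,u(s,P))\ge e(P,s)\quad\text{for every move }(s,P).\tag{1}$$

*Proof.* Under (1), a patch decreases $\mathbb E_D[\ell(Y,f(X))]\in[0,b]$ by at least its weighted cost. So the budget is at most $b$.

Conversely, let the budget be $b<\infty$, and suppose no loss in $[0,b]^{\mathcal Y\times S}$ satisfies (1). This cube is compact and each constraint is closed. Hence finitely many moves $(s_j,P_j)$ are already infeasible. Put $t_j=u(s_j,P_j)$ and $e_j=e(P_j,s_j)$.

The image of the cube under $\ell\mapsto(\ell(P_j,s_j)-\ell(P_j,t_j))_j$ is compact and convex, and it misses the orthant $\prod_j[e_j,\infty)$. Strict separation gives $\lambda_j\ge0$ with
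$$\sum_j\lambda_je_j>\max_{\ell}\sum_j\lambda_j\big(\ell(P_j,s_j)-\ell(P_j,t_j)\big)=\max_\ell\sum_{y,s}z(y,s)\ell(y,s)=b\zeta.$$
Here $z$, $\zeta$ and, below, $\Lambda$ are as in Lemma A, after dropping the moves with $\lambda_j=0$. For every $N$, that lemma gives a run of total cost at least
$$\frac{N\sum_j\lambda_je_j}{\Lambda+N\zeta}.$$
This exceeds $b$ for large $N$, a contradiction. ∎

Apply this to the plain rule of a property $\Gamma$ with values in a metric space $(\mathcal R,d)$, and to $e(P,\gamma)=d(\Gamma(P),\gamma)^2$. Then (1) says that $\Gamma(P)$ minimizes the loss and that swap regret $\beta(\gamma)$ implies calibration error at most $\sqrt{\beta(\gamma)}$. Derr et al. (2025) obtain an inequality of this form for real-valued properties with regular identification functions. By Proposition 2, an arbitrary property admits one, with a bounded loss, exactly when its plain rule has finite budget.

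### 4.3 Memory is Refinement

A real-valued loss on a finite set $S$, together with a link $\phi$, *certifies* a target if $\phi(s)$ is acceptable at $P$ whenever $s$ minimizes $\ell(P,\cdot)$. For a convex target, this means that zero swap regret implies self-realization.

**Proposition 3 (Memory via Losses).** *Let $A$ be a target.*

*(a) $\mathsf T(A)$ is the least number of values of a lexicographically elicitable $\Gamma$ with a link $\phi$ such that $\phi(\Gamma(P))$ is acceptable at every $P$.*

*(b) $\mathsf L(A)$ is the least number of reports of a loss that certifies $A$.*

*(c) $\mathsf T(A)\le\mathsf L(A)$.*

*Proof.* (a) The plain rule of such a $\Gamma$ is sound and terminates. Conversely, take a sound terminating rule and its loss from Proposition 1. Append the index of $s$ as a last coordinate, and let $\Gamma(P)$ be the minimizer, which is now unique. The pair $(\Gamma(P),P)$ cannot be a move. So $\phi(\Gamma(P))$ is acceptable by soundness.

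(b) Take a sound rule with finite budget and its loss from Proposition 2. Let $s$ minimize $\ell(P,\cdot)$. If $(s,P)$ is not a move, then $P\in A_{\phi(s)}$ by soundness. If it is a move, then (1) gives $e(P,s)=0$, and again $P\in A_{\phi(s)}$.

Conversely, let $\ell$ certify $A$. Let $K_s\subseteq A_{\phi(s)}$ be the polytope on which $s$ is a minimizer, and discard reports with $K_s=\emptyset$. Hoffman's bound (Hoffman, 1952) states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence, for some $c>0$,
$$\ell(P,s)-\min_{s'}\ell(P,s')\ge c\operatorname{dist}(P,K_s)\ge c\,e(P,s).$$
The rule that always selects the first minimizer is sound. It has finite budget by Proposition 2, after shifting and scaling $\ell$.

(c) The first minimizer of a certifying loss is lexicographically elicitable, so (a) applies. ∎

## 5 How Many Scores Suffice

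Convex level sets can be separated in pairs. Each distribution thus defines a tournament on the property values, and the true value beats all others. Two classical voting procedures find such a winner: the knockout, and Kemeny's rule (Young and Levenglick, 1978).

**Proposition 4 (Universal Upper Bounds).** *If $\Phi\colon\mathcal P\to\{1,\dots,m\}$ has convex level sets, then $\mathsf T(\Phi)\le2^{m-1}$ and $\mathsf L(\Phi)\le m!$.*

*Proof.* For $i\ne j$, choose affine functions $h_{ij}=-h_{ji}$, not identically zero on $\Delta$, with $h_{ij}\ge0$ on $\Phi^{-1}(i)$. Call $P$ *generic* if no $h_{ij}$ vanishes at $P$. Generic distributions are dense. Say that $i$ beats $j$ if $h_{ij}(P)>0$. If $P$ is generic and $\Phi(P)=i$, then $i$ beats every other value.

Compare $1$ with $2$, the winner with $3$, and so on. This is a tree with $2^{m-1}$ leaves, which we link to their final winners. The link is acceptable at generic distributions. Fix a generic $Q$, and resolve each tie as that comparison is resolved at $Q$. Then $P$ reaches the same leaf as the generic distributions $(1-t)P+tQ$ for small $t>0$. Since the target sets are closed, the link is acceptable everywhere. Lemma B and Proposition 3(a) give the first bound.

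For the second, let the reports be the rankings $\pi$ of the $m$ values, and set
$$\phi(\pi)=\pi(1),\qquad \ell(P,\pi)=-\sum_{a<b}h_{\pi(a)\pi(b)}(P).$$
Let $P$ be generic with $\Phi(P)=i$. If $\pi(1)\ne i$, then moving $i$ to the front strictly lowers the loss. So every minimizer at a generic distribution has an acceptable link. Lemma C and Proposition 3(b) finish the proof. ∎

**Proposition 5 (From Termination to a Budget).** *Every target satisfies $\mathsf L(A)\le2^{\mathsf T(A)-1}$.*

*Proof.* Assume $\mathsf T(A)<\infty$. Let $\Gamma$ be as in Proposition 3(a), taking $\mathsf T(A)$ values and elicited by $(\ell_1,\dots,\ell_k)$. We build a tree whose root is the set of all values. At a node $v$ with at least two values, take the first $r$ for which the functions $\ell_r(\cdot,s)$, $s\in v$, are not all equal. The children of $v$ are the classes of equal functions, and each child carries its function.

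The leaves are the single values. If $v$ has $b_v$ children, then $\sum_v(b_v-1)=\mathsf T(A)-1$, where the sum is over internal nodes.

A report selects one child at every internal node. Its loss is the sum of the selected functions. Its link is that of the leaf reached by following the selections from the root. For a dense set of $P$, every internal node has a unique child of least loss, and following these children leads to $\Gamma(P)$. By Lemma C, a certifying loss needs at most $\prod_vb_v\le\prod_v2^{b_v-1}=2^{\mathsf T(A)-1}$ reports. ∎

## 6 How Many Scores Are Necessary

Our lower bounds concern decisions that depend on a list of threshold tests.

**Definition 6 (Sign Target).** Let $x\colon\Delta\to\mathbb R^n$ be affine, with $0$ in the interior of its image. A target is a *sign target* if, wherever no coordinate of $x(P)$ vanishes, the set of acceptable values depends only on the sign vector of $x(P)$.

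One example of such a map is $x_i(P)=P(i)-1/(n+1)$ on $\mathcal Y=\{0,\dots,n\}$. Any such $x$ has an affine right inverse near $0$ with values in $\Delta$. After rescaling $x$, we use this inverse to identify $[-1,1]^n$ with a subset of $\Delta$. On this cube every loss takes the form
$$\ell(x,s)=b_s+\sum_i x_iw_{s,i}.\tag{2}$$

### 6.1 Termination Costs as Much as a Decision Tree

A *decision tree* for a sign target queries one sign at a time and outputs a value that is acceptable for the sign vector. A recalibration rule sees the entire distribution of a cell, so it might seem much more powerful.

**Proposition 6 (Memory Equals Decision Tree Size).** *For a sign target $A$, the number $\mathsf T(A)$ is the least number of leaves of a decision tree for $A$.*

*Proof.* Run a decision tree on the signs of $x(P)$, counting zero as negative. Each $P$ is a limit of distributions with these strict signs, so the output is acceptable. Lemma B and Proposition 3(a) show that $\mathsf T(A)$ is at most the number of leaves.

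Conversely, let $\Gamma$ be as in Proposition 3(a), with a loss (2) whose coefficients lie in $\mathbb R^k$. The level sets of $\Gamma$ are convex. If $\Gamma(x)=s$ and $\Gamma(x')=s'$, then adding the two optimality inequalities gives
$$\sum_j(x_j-x'_j)(w_{s,j}-w_{s',j})\preceq0.\tag{3}$$

Put $\rho_d=(5n)^{-d}$. In a *box of depth $d$*, some $d$ coordinates are fixed at nonzero values in $[-1,1]$, and the free coordinates range over $[-\rho_d,\rho_d]$. We prove the following claim by downward induction on $d$.

> For every box $B$ of depth $d$, there is a decision tree with at most $|\Gamma(B)|$ leaves that is correct on all sign vectors agreeing with the fixed coordinates.

The case $d=0$ proves the proposition.

Let $B'\subseteq B$ be obtained by shrinking the free coordinates to $[-\rho_{d+1},\rho_{d+1}]$. The corners of $B'$ show all the relevant sign vectors. So if $\Gamma$ is constant on $B'$, one leaf suffices. This covers the case $d=n$.

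Otherwise, choose a free coordinate $i$ and values $s,s'\in\Gamma(B')$ that lexicographically maximize $M=w_{s,i}-w_{s',i}$. We have $M\succ0$. Indeed, if $M=0$, the losses of the values in $\Gamma(B')$ would differ by constants on $B'$, and only one of them could be the unique minimizer.

Let $B^\pm\subseteq B$ be the boxes of depth $d+1$ in which, additionally, $x_i=\pm\rho_d$. We show that $\Gamma(B^+)$ and $\Gamma(B^-)$ are disjoint.

Suppose $\Gamma(x^+)=\Gamma(x^-)=r$ with $x^\pm\in B^\pm$. The midpoint of $x^+$ and $x^-$ lies in $B'$, so $r\in\Gamma(B')$. Choose $z,z'\in B'$ with $\Gamma(z)=s$ and $\Gamma(z')=s'$. The vector $x^+-z'$ is $\rho_d$ times the $i$th unit vector, plus an error of at most $2\rho_{d+1}$ in each free coordinate. Hence (3) and the choice of $M$ give
$$\rho_d(w_{r,i}-w_{s',i})\preceq2n\rho_{d+1}M.$$
The same argument for $x^-$ and $z$ gives
$$\rho_d(w_{s,i}-w_{r,i})\preceq2n\rho_{d+1}M.$$
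The sum is $\rho_dM\preceq\frac45\rho_dM$, which contradicts $M\succ0$.

Now query coordinate $i$ and use the trees for $B^+$ and $B^-$. Together they have at most $|\Gamma(B^+)|+|\Gamma(B^-)|\le|\Gamma(B)|$ leaves. ∎

In Section 2, any first query splits the level set of one of the three measures, and each branch can be finished with three leaves. So $\mathsf T=6$ there. The gap can be much larger.

**Proposition 7 (Superpolynomial Memory on the Whole Simplex).** *For every $\eta>0$ there are arbitrarily large $m$ and properties $\Phi\colon\Delta\to\{1,\dots,m\}$ with convex level sets such that $\mathsf T(\Phi)\ge2^{(\log_2m)^{2-\eta}}$.*

*Proof.* We may assume $\eta<1$. Ambainis, Kokainis and Kothari (2016) construct, for arbitrarily large $q$, a total Boolean function $g$ with two features. Its domain is partitioned into subcubes, each fixing at most $q$ variables, on which $g$ is constant. And every decision tree for $g$ has depth at least $H=q^{2-\eta/2}$.

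Following Filmus et al. (2024), replace each variable by the parity of two new ones. Splitting each lifted subcube according to the values of its fixed pairs gives a partition into subcubes that fix at most $2q$ variables. There are $m\le4^q$ of them. Let $\Phi(P)$ be the subcube containing the sign vector of $x(P)$, with zero counted as negative. Its level sets are intersections of half-spaces.

Consider a decision tree for $\Phi$. Answer the first query to each pair in either way. Answer the second so that the parity follows an optimal adversary for $g$. The tree must complete at least $H$ pairs on every such path, so it has at least $2^H$ leaves. Proposition 6 gives the bound for large $q$. Finally, $m\to\infty$ because $\mathsf T(\Phi)\le2^{m-1}$. ∎

### 6.2 A Budget Costs More

A real-valued loss cannot give one test absolute priority over another. The next lemma expresses the resulting rigidity.

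Let (2) be a certifying loss for a sign target. A *word* is a sequence $\alpha=((i_1,\sigma_1),\dots,(i_d,\sigma_d))$ of distinct coordinates with signs $\sigma_j\in\{\pm1\}$. It is *complete* if $d=n$. Define the nonempty set $S(\alpha)$ by starting from $S(\emptyset)=\arg\min_sb_s$ and keeping, for $j=1,\dots,d$ in turn, the reports that minimize $\sigma_jw_{s,i_j}$.

**Lemma 8 (Splicing).** *Let $\alpha$ and $\alpha'$ use the same set of coordinates. Suppose there is a word $\delta$ such that $\alpha\delta$ and $\alpha'\delta$ are complete and their sign vectors have no acceptable value in common. Then $S(\alpha)\cap S(\alpha')=\emptyset$.*

*Proof.* If $s\in S(\alpha)$, then $S(\alpha)$ consists exactly of the reports in $S(\emptyset)$ whose slopes agree with those of $s$ on the coordinates of $\alpha$. This description involves neither the signs nor the order in $\alpha$. Thus a common element would force $S(\alpha)=S(\alpha')$, and hence $S(\alpha\delta)=S(\alpha'\delta)$.

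For a complete word, $S(\cdot)$ is the set of minimizers at the point $x_{i_j}=\sigma_jt^j$ for small $t>0$. A report in $S(\alpha\delta)=S(\alpha'\delta)$ would therefore have a link acceptable for both sign vectors. ∎

Let $\mathcal Y$ be the set of rankings of $m\ge2$ alternatives. For $i<j$, let $x_{ij}(P)$ be the probability that $i$ is ranked above $j$, minus $1/2$. The *Condorcet winner* is the alternative that beats every other by a strict majority. It is a property with convex level sets on the set $\mathcal P$ where it exists.

Its target is a sign target. Indeed, $x$ vanishes at the uniform distribution, and shifting mass between two rankings that differ by one adjacent swap changes exactly one coordinate.

**Proposition 9 (Both Upper Bounds Are Attained).** *The Condorcet winner $\Phi$ among $m$ alternatives has $\mathsf T(\Phi)=2^{m-1}$ and $\mathsf L(\Phi)=m!$.*

*Proof.* By Proposition 4, only the lower bounds remain. We use only that, at a transitive tournament, its top alternative is the sole acceptable value.

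*Termination.* We apply a standard adversary to a decision tree, keeping the answers acyclic. If two unbeaten alternatives are compared, follow both answers. If exactly one of the two is unbeaten, let it win. Otherwise give any answer that creates no cycle.

Only the first case lowers the number of unbeaten alternatives, and it does so by one. While two remain, the answers extend to a transitive tournament topped by either, so the tree cannot stop. It thus has at least $2^{m-1}$ leaves, and Proposition 6 applies.

*Budget.* For a ranking $\pi$, form a complete word $\tau_\pi$ with signs given by $\pi$. List first the pair formed by the bottom two alternatives, then the remaining pairs among the bottom three, and so on.

Let $\pi\ne\pi'$, and remove their longest common top segment. The remaining set $U$ is the same for both rankings, but they put different elements of $U$ first. The pairs inside $U$ form a prefix $\alpha$ of $\tau_\pi$ and a prefix $\alpha'$ of $\tau_{\pi'}$.

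Let $\delta$ sign all other pairs so that $U$ beats its complement and the complement is linearly ordered. Then $\alpha\delta$ and $\alpha'\delta$ are transitive tournaments with different winners. By Lemma 8, the sets $S(\tau_\pi)\subseteq S(\alpha)$ and $S(\tau_{\pi'})\subseteq S(\alpha')$ are disjoint. We have found $m!$ disjoint nonempty sets of reports, and Proposition 3(b) applies. ∎

These lower bounds do not depend on the winner sometimes being undefined. Consider the set-valued target "name a weak Condorcet winner or a weak majority cycle of length three". It consists of $m+2\binom m3$ closed convex sets. They cover the whole simplex, because a tournament without a three-cycle is transitive. The same proof gives $\mathsf T\ge2^{m-1}$ and $\mathsf L\ge m!$ for this target.

Finally, the gap in Proposition 5 already occurs for a checklist.

**Proposition 10 (Checklists).** *Let $n=m-1$. Let $\Phi\colon\Delta\to\{1,\dots,m\}$ return the first $i$ with $x_i(P)>0$, and $m$ if there is none. Then $\Phi$ is lexicographically elicitable, $\mathsf T(\Phi)=m$, and $\mathsf L(\Phi)=2^{m-1}$.*

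*Proof.* The checklist is a decision tree with one leaf per value, and every value is needed. Lemma B and Proposition 6 give the first two claims. Proposition 5 gives $\mathsf L(\Phi)\le2^{m-1}$.

For a sign vector $\sigma$, let $\tau_\sigma$ list its coordinates in the order $n,\dots,1$. Suppose $\sigma_i\ne\sigma'_i$. Complete the two prefixes on the coordinates $n,\dots,i$ with negative signs. One completion has value $i$ and the other has a larger value. By Lemma 8, the $2^n$ sets $S(\tau_\sigma)$ are disjoint. ∎

## 7 What about Tolerances and Other Algorithms?

The lower bounds on $\mathsf T$ are not caused by ties. Their proofs use soundness only at points of the cube with $|x_i|\ge(5n)^{-n}$ for all $i$. They therefore also hold for rules that ignore sufficiently small violations. The lower bounds on $\mathsf L$ concern one rule whose budget is valid at all accuracies. We claim neither kind of bound at a constant tolerance.

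Our rules may be arbitrary functions of a cell's score and exact distribution, so the lower bounds are neither statistical nor computational. They do require convergence for every auditor. Section 2 shows that choosing the order of patches does not always help. Algorithms that keep a global state or randomize their forecasts are outside the model.

## 8 Conclusion

For discrete properties, three requirements come apart. Convex level sets ensure that self-realizing forecasts exist. A lexicographic loss is what makes recalibration terminate. A real-valued loss is what bounds the total repair and turns swap regret into a certificate. Refinement restores the two stronger requirements, at the worst-case prices in Table 1.

| $m$-valued properties with convex level sets | Scores for termination | Scores for a finite budget |
|---|---|---|
| Arbitrary domain $\mathcal P$ | exactly $2^{m-1}$ | exactly $m!$ |
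| Whole simplex | superpolynomial, at most $2^{m-1}$ | between $2^{m-1}$ and $m!$ |
| Lexicographically elicitable | exactly $m$ | exactly $2^{m-1}$ |

*Table 1: Worst-case size of the optimization-level property.*

We leave the two gaps in the middle row open. Subcube partitions cannot give an exponential bound for termination, since they always have decision trees of quasi-polynomial size (Filmus et al., 2024).

## Appendix: Auxiliary Lemmas

**Lemma A (Flows Are Runs).** *Let $(s_j,P_j)$ be finitely many moves of a rule $u$, with weights $\lambda_j>0$ and $t_j=u(s_j,P_j)$. Put*
$$z(y,s)=\sum_j\lambda_jP_j(y)\big(\mathbf 1[s=s_j]-\mathbf 1[s=t_j]\big),\qquad \zeta=\sum_{y,s}\max\{z(y,s),0\},\qquad\Lambda=\sum_j\lambda_j.$$
*For every $N\ge1$ there are a number $W\le\Lambda+N\zeta$ and a run that makes each move $j$ exactly $N$ times, on cells of probability $\lambda_j/W$. If $z=0$, there is an infinite run.*

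*Proof.* Form the directed multigraph with an arc $j$ from $s_j$ to $t_j$. For each outcome $y$, the values $\lambda_jP_j(y)$ form a flow with net outflow $z(y,\cdot)$. Decompose it into positively weighted directed cycles and paths, with each path leading from positive to negative net outflow. Summed over $y$, the paths have weight $\zeta$.

For each cycle or path of weight $w$, and for each of its arcs, create one individual with weight $w$ and certain outcome $y$. Assign the individual to that arc, and give it the tail of the arc as its score. For each path, also create $N-1$ spare copies whose score is the start of the path. The total weight is $W=\Lambda+(N-1)\zeta$. Dividing by $W$ gives a data distribution.

The individuals assigned to arc $j$ have score $s_j$, total weight $\lambda_j$ and pooled distribution $P_j$. These cells are disjoint, so we can patch them one after another. Then reassign each individual to the next arc of its cycle or path. An individual at the end of a path is retired, and a spare takes over the first arc. Every arc now has a cell with the same score, weight and distribution as before.

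This can be done for $N$ rounds. If $z=0$, there are no paths, and it can be repeated forever. ∎

**Lemma B (Trees Are Lexicographically Elicitable).** *Consider a finite binary tree with an affine function $h_v$ at each internal node $v$. Send $P$ to the positive child of $v$ if and only if $h_v(P)>0$. Then the leaf reached by $P$ is lexicographically elicitable.*

*Proof.* List the internal nodes with parents before children. Each node $v$ contributes two loss coordinates. They equal $(-h_v(P),1)$ for leaves below the positive child of $v$, and $(0,0)$ for all other leaves. The first pair is lexicographically negative if $h_v(P)>0$ and positive otherwise.

Minimize the coordinates in order. At a node on the path of $P$, the surviving leaves are reduced to those below the correct child. At a node off the path, no survivor lies below that node, so nothing changes. ∎

**Lemma C (Pruning).** *Let $\ell$ be a real-valued loss on a finite set $S$ with link $\phi$. Suppose that, on a dense subset of $\Delta$, every minimizer has an acceptable link. Then the restriction of $\ell$ to some subset of $S$ certifies the target.*

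*Proof.* Keep the reports $s$ whose optimality region $K_s$ has nonempty interior. The other regions are nowhere dense, so the closed regions that we keep cover $\Delta$. The minimal loss and the kept regions are therefore unchanged. Each kept region is convex, and hence is the closure of its intersection with the dense subset. It thus lies in the closed set $A_{\phi(s)}$. ∎
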